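\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prob}{Problem}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{From perturbation bounds to quantum query algorithms,\\ with applications to generalized eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

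\begin{document}
\maketitle

\begin{abstract}
An ill-conditioned matrix problem needs many quantum queries. We prove a converse for all bounded functions of block-encoded matrices that respect direct sums and unitary changes of basis, under any promise closed under these two operations. At constant error, the query complexity of block-encoding such a function is characterized by its modulus of continuity, taken over all dimensions. If the function is also free (noncommutative analytic) and has norm at most one within distance $r\le1$ of the promise, then $\lceil 12r^{-1}\ln(3/\delta)\rceil$ queries to each input give error $\delta$. Analogous theorems hold for preparing normalized solution states. Thus a dimension-independent perturbation bound is by itself enough to give a quantum query algorithm. As an application, we perform phase estimation in the Schur basis of a diagonalizable pencil $A-\lambda B$ with $B$ invertible and real spectrum, using one copy of the input state and no post-selection. For normalized symmetric pencils, at constant error and eigenvalue accuracy $\epsilon$, this takes $\widetilde\Theta(\kappa_B^{3/2}/\epsilon)$ queries, where $\kappa_B$ is the condition number of $B$. The general theorems are existence results that count queries. The number of other gates can be exponential in the number of queries, and sometimes has to be.
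\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) \cite{Kit} attaches an estimate of the eigenvalue to each eigenvector of a Hermitian matrix. Shao and Liu \cite{SL} studied the same task for the generalized eigenvalue problem (GEP) $Ax=\lambda Bx$. They noticed that their complexity bound is made of the quantities that govern the classical conditioning of the GEP. They also pointed to ill-conditioning as the reason why singular GEPs should be hard, and proved an $\Omega(\sqrt n)$ query lower bound for them. These observations suggest a question: \emph{is conditioning the only obstacle?} In other words, if a perturbation theorem says that the answer is insensitive to the input, must there be a quantum algorithm whose cost matches that theorem?

So far, such matches have been found by designing an algorithm for each problem. Examples are linear systems \cite{Costa}, non-normal matrices with real spectra \cite{LS} and oblique eigenprojections \cite{DS}. For a scalar function of one Hermitian matrix, the design reduces to polynomial approximation \cite{GSLW,MS}. A pencil consists of two matrices that need not commute, and this reduction is not available for it.

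In this paper, we answer the question affirmatively for query complexity. The answer covers every matrix problem that respects direct sums and unitary changes of basis. It does not require a formula for the solution.

\subsection{Problem setting}

The input is a tuple $A=(A_1,\ldots,A_m)$ of $n\times n$ contractions, given by block-encodings $U_1,\ldots,U_m$. The output $f(A):\C^n\to\C^\ell\otimes\C^n$ is a column of $\ell$ matrices. The numbers $m,\ell$ are fixed, and $n$ is arbitrary.

\begin{defn}\label{def:class}
A \emph{class} is a set $\D$ of such tuples that contains $A\oplus A'$ and $VAV^\dagger$ whenever $A,A'\in\D$ and $V$ is unitary. A function $f$ on $\D$ is \emph{basis-independent} if
\[
f(A\oplus A')=f(A)\oplus f(A'),\qquad f(VAV^\dagger)=(I_\ell\otimes V)f(A)V^\dagger .
\]
Its \emph{modulus of continuity} is
\[
\omega(\eta_1,\ldots,\eta_m)=\sup\{\|f(A)-f(A')\|: A,A'\in\D \text{ of equal size},\ \|A_i-A_i'\|\le\eta_i\text{ for all }i\}.
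\]
\end{defn}

Bounds on norms, inverses, resolvents and eigenvector condition numbers all define classes. An upper bound on $\omega$ is a perturbation theorem whose constants do not depend on $n$. For high precision we use one more property.

\begin{defn}
A function $f$ on a set of tuples is \emph{free} if, for all $A,Z$ in that set and every rectangular matrix $S$,
\[
Z_iS=SA_i\ \text{ for all } i\quad\Longrightarrow\quad f(Z)S=(I_\ell\otimes S)f(A).
\]
The \emph{$r$-neighbourhood} of $\D$ consists of the tuples $Z$ for which some $A\in\D$ has $\|Z_i-A_i\|\le r_i$ for all $i$.
\end{defn}

Free functions are the analytic functions of noncommuting variables \cite{KVV}. Anything built from the inputs by linear combinations, products, inverses, integrals and limits is free. If adjoints are needed, the $A_i^\dagger$ can be listed as further inputs.

We will apply the general results to two versions of QPE for a diagonalizable pencil with real eigenvalues $\lambda_j$ and eigenvectors $E_j$. An \emph{$\epsilon$-label} $\ket{\tilde\lambda}$ is a unit vector whose measurement gives an $\epsilon$-approximation of $\lambda$ with probability at least $0.99$.

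\begin{prob}[Shao and Liu \cite{SL}]\label{prob:1}
Given a unitary that prepares $\phi=\sum_j\beta_jE_j$, prepare a state proportional to $\sum_j\beta_j\ket{\tilde\lambda_j}E_j$.
\end{prob}

\begin{prob}[QPE in the Schur basis]\label{prob:2}
Order the eigenvalues increasingly, and let $q_1,\ldots,q_n$ be the Gram--Schmidt orthonormalization of $E_1,\ldots,E_n$. Implement an isometry $q_j\mapsto\ket{\tilde\lambda_j}q_j$.
\end{prob}

The $q_j$ are the right Schur vectors of the pencil. The map in Problem \ref{prob:1} is in general not an isometry. The map in Problem \ref{prob:2} can be applied to a single copy of an unknown state, like ordinary QPE. On the maximally mixed state it samples all eigenvalues with equal weight.

\subsection{Our result}

\begin{thm*}[Informal of Theorems \ref{thm:modulus}, \ref{thm:free} and \ref{thm:lower}]
Let $f$ be basis-independent on a class $\D$, with $\|f\|\le1$. Consider block-encodings of $f(A)$ with normalization $2$.
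\begin{enumerate}
\item Error $3\,\omega(1/T_1,\ldots,1/T_m)$ is achievable with $T_i$ queries to $U_i$.
\item If $\|A_i\|\le1/2$ on $\D$ and some algorithm achieves error $\delta$ with $T_i$ queries to $U_i$, then $\omega(\eta)\le2\delta+4\sum_iT_i\eta_i$.
\item If $f$ extends to a free function of norm at most $1$ on the $r$-neighbourhood of $\D$, where $r_i\le1$, then error $\delta\le1/2$ is achievable with $\lceil12r_i^{-1}\ln(3/\delta)\rceil$ queries to $U_i$.
\end{enumerate}
In 1 and 3, one circuit works for all dimensions $n$.
\end{thm*}

Statement 2 is the usual hybrid argument, and statement 1 says that it is tight at constant error. To make this precise, let $\cond_\delta$ be the least positive integer $T$ with $\omega(1/T,\ldots,1/T)\le\delta$. Let $Q_\delta$ be the least positive number of queries per oracle that achieves error $\delta$. When $\|A_i\|\le1/2$ on $\D$, the two statements give
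\[
Q_\delta\le\cond_{\delta/3},\qquad \cond_{3\delta}\le\lceil4mQ_\delta/\delta\rceil .
\]
Statement 3 is an algorithmic counterpart of Demmel's principle that a condition number is the reciprocal of the distance to ill-posedness \cite{Dem}. Matrix inversion shows that its order cannot be improved in general (Remark \ref{rem:inverse}). Theorem \ref{thm:state} gives the corresponding algorithms for the state $f(A)\phi/\|f(A)\phi\|$, where the cost is set by the \emph{relative} sensitivity of $f(A)\phi$.

For GEPs we obtain the following query bounds. Here $\alpha_A,\alpha_B$ are the normalizations of the block-encodings, and $\rho$ bounds the eigenvalues.
\begin{itemize}
\item For symmetric pencils with $\|B\|=1$, Problem \ref{prob:2} is solved to constant error with
\[
O\big((\alpha_A+\rho\alpha_B)\,\kappa_B^{3/2}\,\epsilon^{-1}\log(2\rho/\epsilon)\big)
\]
queries. The factor $\kappa_B^{3/2}/\epsilon$ is necessary. No spectral gap is assumed. We know of no earlier algorithm for this problem.
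\item For definite pairs with Crawford number at least $\gamma$ and $\alpha_A=\alpha_B=1$, Problem \ref{prob:1} has complexity $\Theta(1/(\gamma\epsilon))$ at constant error, with $\epsilon$ measured in the chordal metric. The matrix $B$ may be singular. For symmetric pencils, this lowers the factor $\kappa_B^{3/2}$ of \cite{SL} to $\kappa_B$.
\item Under the spectral-set assumption of Dalzell and Su \cite{DS}, with gap $g$ around the unit circle, an oblique eigenprojection $\Pi$ is block-encoded with normalization $O(\|\Pi\|)$ using $O(\|\Pi\|g^{-1}\log(\|\Pi\|/\delta))$ queries when $\alpha_A=O(1)$. This removes a factor $\sqrt{\log(\|\Pi\|/\delta)}$ from both their normalization and their query count.
\end{itemize}

Our general theorems prove that circuits exist and count their queries. Unlike the constructions in \cite{Costa,DS,Low}, they do not give gate-efficient circuits. No theorem of this generality can do so (Remark \ref{rem:limits}).

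\subsection{Summary of our techniques}

If no circuit approximates $f$, semidefinite duality produces a decreasing chain of positive matrices on the space of some input $A$. The main idea is to turn this chain into a \emph{perturbation of $A$} on which $f$ behaves badly. For statement 1, we average the chain to get a Hermitian $X$ that almost commutes with $A$, and perturb $A$ to $e^{iX}Ae^{-iX}$. For statement 3, the perturbation has to be non-unitary. We collect resolvents of the chain into a tall matrix $S$, with a cutoff that grows exponentially along the chain. A telescoping estimate shows that $S$ intertwines $A$ with a small perturbation of $A\oplus\cdots\oplus A$.

The duality step is a form of the semidefinite characterization of query algorithms by Barnum, Saks and Szegedy \cite{BSS,Bar}. The passage between Lipschitz and commutator estimates is standard in operator theory \cite{AP}. The closest earlier results are the tightness of the adversary bound for state conversion and unitary oracles \cite{LMRSS,Bel,BY}, and its use through transducers and quantum signal processing \cite{BJY,Lan,Low}. In particular, Low \cite{Low} obtains per-oracle query counts from a given transfer-function realization. His error dependence is $1/\delta$ in general, and logarithmic when the realization has a suitable analytic continuation. These results start from a feasible solution or a realization. Our contribution is to show that a perturbation bound suffices. Statement 3 can also be viewed as a quantitative relative of the free Oka--Weil theorem \cite{AM}.

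\subsection{Organization of the paper}

Section \ref{sec:pre} collects standard facts. Section \ref{sec:main} proves the general upper bounds, and Section \ref{sec:gep} applies them to GEPs. Section \ref{sec:lower} contains the lower bounds.

\medskip\noindent{\bf Notation.} Norms are Euclidean or operator norms. We write $P\preceq Q$ if $Q-P$ is positive semidefinite, $[P,Q]=PQ-QP$, and $S^+$ for the pseudoinverse. Identity factors on auxiliary registers are often omitted, so that $X$ also denotes $I\otimes X$. Throughout, $0<\delta\le1/2$.

\section{Preliminaries}\label{sec:pre}

\subsection{Generalized eigenvalue problem}

A Hermitian pair $(A,B)$ is \emph{symmetric} if $B$ is positive definite. It then has an eigenvector matrix $E$ with $E^\dagger BE=I$, whose condition number is $\kappa_E=\sqrt{\kappa_B}$. The pair is \emph{definite} if its Crawford number
\[
\gamma(A,B)=\min_{\|v\|=1}|\ip{v}{(B+iA)v}|
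\]
is positive. A definite pair has a basis of eigenvectors with $\cos\theta_j\,AE_j=\sin\theta_j\,BE_j$ and $\theta_j$ real \cite[Chapter VI]{SS}. Its eigenvalues $\lambda_j=\tan\theta_j$ may be infinite. The \emph{chordal distance} between $\tan\theta$ and $\tan\theta'$ is $|\sin(\theta-\theta')|$.

We use the textbook analysis of QPE: the inverse Fourier transform of $p^{-1/2}\sum_{t=0}^{p-1}e^{it\theta}\ket t$ is an $O(1/p)$-label of $\theta$ modulo $2\pi$.

\subsection{Block-encoding}

A block-encoding of a tuple $A$ consists of an isometry $\iota:\C^n\to\HH$ and unitaries $U_i$ on the finite-dimensional space $\HH$, with $\iota^\dagger U_i\iota=A_i$. In a circuit, $\iota$ appends $q$ qubits in the state $\ket0$. We identify $\C^n$ with the range of $\iota$. A matrix given with normalization $\alpha$ is first divided by $\alpha$. A \emph{query} to $U_i$ is an application of the controlled gate $I\oplus U_i\oplus U_i^\dagger$. Algorithms must work for every block-encoding of the input. A circuit is a \emph{$(2,\delta)$-block-encoding} of $f(A)$ if its designated block $Y$ satisfies $\|f(A)-2Y\|\le\delta$.

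\begin{fact}\label{fact:halmos}
For $\|g\|\le1/2$, the matrix
\[
\mathcal U(g)=\begin{pmatrix}g&(I-gg^\dagger)^{1/2}\\(I-g^\dagger g)^{1/2}&-g^\dagger\end{pmatrix}
\]
is unitary. If also $\|g'\|\le1/2$, then $\|\mathcal U(g)-\mathcal U(g')\|\le1.6\|g-g'\|$.
\end{fact}

Indeed, $\|g^\dagger g-g'^\dagger g'\|\le\|g-g'\|$, and the square root is $3^{-1/2}$-Lipschitz on matrices $\succeq\frac34I$.

\begin{fact}[Uhlmann, Alberti; see {\cite[Section 3.2]{Wat}}]\label{fact:fid}
Let $\xi\in\C^d\otimes\HH$ and $y\in\C^\ell\otimes\HH$ have reduced states $\sigma$ and $\varrho_y$ on $\HH$. Then
\[
\max_{\|V\|\le1}|\ip{y}{(V\otimes I)\xi}|=\inf_{\Gamma\succ0}\tfrac12\big(\tr\Gamma\sigma+\tr\Gamma^{-1}\varrho_y\big).
\]
If $\sigma=\varrho_y$, then $y=(V\otimes I)\xi$ for some contraction $V$.
\end{fact}

We also use the minimax theorem \cite{Sion}: $\max$ and $\inf$ can be exchanged for a continuous concave--convex function on a product of convex sets, if the maximum is over a compact set.

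\section{Quantum algorithms from perturbation bounds}\label{sec:main}

\subsection{Circuits and their dual certificates}

Fix positive integers $T_1,\ldots,T_m$ with sum $T$. Assign the time $j/T_i$ to the $j$th query to $U_i$. Sort all queries by time, breaking ties arbitrarily, and let $i_1,\ldots,i_T$ be the resulting sequence of oracles. Put $J=2\iota\iota^\dagger-I$ and
\[
\W_i=(W_{i,1},\ldots,W_{i,5})=(I,\ U_i,\ U_i^\dagger,\ JU_iJ,\ JU_i^\dagger J),\qquad O_i=\sum_{a=1}^5\ket a\bra a\otimes I_d\otimes W_{i,a}.
\]
The list $\W_i$ is closed under adjoints and under conjugation by $J$. The gate $O_i$ costs one query. Note that
\begin{equation}\label{eq:avg}
\tfrac12(U_i+JU_iJ)\ \text{ preserves $\C^n$ and acts on it as } A_i .
\end{equation}
We consider the circuits
\begin{equation}\label{eq:circuit}
Y=V_TO_{i_T}V_{T-1}\cdots V_1O_{i_1}V_0:\ \HH\to\C^\ell\otimes\HH .
\end{equation}
Here $d$ is arbitrary, and the $V_t$ are contractions that act only on the auxiliary register. The first maps $\C$ to $\C^5\otimes\C^d$, the last maps $\C^5\otimes\C^d$ to $\C^\ell$, and the others act on $\C^5\otimes\C^d$. Dilating each $V_t$ with a fresh qubit makes $Y$ a block of a unitary circuit.

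Write $Y=\sum_{a\in[5]^T}c_a\otimes W_{i_T,a_T}\cdots W_{i_1,a_1}$ with $c_a\in\C^\ell$, and identify $Y$ with these coefficients. The set $\mathcal Y$ of all circuits is convex. Indeed, $sY+(1-s)Y'$ is obtained by running the two circuits in a direct sum, with weights $\sqrt s,\sqrt{1-s}$ at both ends. It is also compact. To see this, put $P_a=\ket a\bra a\otimes I_d$. Each vector $P_{a_t}V_{t-1}\cdots P_{a_1}V_0$ has the form $\ket{a_t}\otimes u$, and there are fewer than $5^{T+1}$ such vectors. Compressing $\C^d$ to the span of the vectors $u$ changes no coefficient. So $d=5^{T+1}$ suffices. In particular, the number of other gates is at most $\mathrm{poly}(\ell)2^{O(T)}+O(Tq)$.

\begin{defn}
Let $x\in\C^n$ and $y\in\C^\ell\otimes\C^n$ be unit vectors. A \emph{$\mu$-chain} for $(x,y)$ is a sequence $\Gamma_0,\ldots,\Gamma_T$ of positive definite matrices on $\HH$, commuting with $J$, such that
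\[
W^\dagger\Gamma_tW\preceq\Gamma_{t-1}\quad(W\in\W_{i_t}),\qquad \ip{x}{\Gamma_0x}\le\mu,\qquad\ip{y}{\Gamma_T^{-1}y}\le\mu .
\]
\end{defn}

\begin{lem}\label{lem:dual}
If $\max_{Y\in\mathcal Y}|\ip{y}{Yx}|<\mu$, then a $\mu$-chain for $(x,y)$ exists.
\end{lem}

\begin{proof}
Define compact convex sets of density matrices by $\mathcal R_0=\{xx^\dagger\}$ and
\[
\mathcal R_t=\Big\{\sum_aW_{i_t,a}\varrho_aW_{i_t,a}^\dagger:\ \varrho_a\succeq0,\ \sum_a\varrho_a\in\mathcal R_{t-1}\Big\}.
\]
Every element of $\mathcal R_t$ is the reduced state of some vector $O_{i_t}V_{t-1}\cdots O_{i_1}V_0x$. This follows by induction. If $\xi_a$ purifies $\varrho_a$, then $\sum_a\ket a\xi_a$ purifies $\sum_a\varrho_a$, so Fact \ref{fact:fid} provides the contraction $V_{t-1}$ that reaches it.

By Fact \ref{fact:fid} and the minimax theorem, there is therefore $\Gamma_T\succ0$ such that
\begin{equation}\label{eq:back}
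\max_{\sigma\in\mathcal R_t}\tr\Gamma_t\sigma+\ip{y}{\Gamma_T^{-1}y}<2\mu
\end{equation}
holds for $t=T$. Suppose it holds for $t$, and put $C_a=W_{i_t,a}^\dagger\Gamma_tW_{i_t,a}$. For every $\varrho\succeq0$, semidefinite duality gives
\[
\max\Big\{\sum_a\tr C_a\varrho_a:\varrho_a\succeq0,\ \sum_a\varrho_a=\varrho\Big\}=\inf\{\tr\Gamma\varrho:\Gamma\succeq C_a\text{ for all }a\},
\]
because the right side is strictly feasible. Maximize over $\varrho\in\mathcal R_{t-1}$ and use the minimax theorem again. This gives $\Gamma_{t-1}$ that dominates every $C_a$ and satisfies \eqref{eq:back} for $t-1$.

At $t=0$ we have $\ip{x}{\Gamma_0x}+\ip{y}{\Gamma_T^{-1}y}<2\mu$. Multiply all $\Gamma_t$ by a common scalar that makes the two terms equal. Each is then less than $\mu$. Finally, replace $\Gamma_t$ by $(\Gamma_t+J\Gamma_tJ)/2$. All inequalities survive, since $J$ fixes $x$ and $y$, conjugation by $J$ permutes $\W_i$, and inversion is operator convex.
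\end{proof}

\begin{prop}[Criterion for a circuit]\label{prop:crit}
Let $f$ be basis-independent on a class $\D$, and let $e\ge0$. Suppose that, for every $A\in\D$ and every block-encoding of $A$, the existence of a $\mu$-chain for $(x,y)$ implies
\[
|\ip{y}{f(A)x}|\le2\mu+e .
\]
Then a single $Y\in\mathcal Y$ satisfies $\|f(A)-2\iota^\dagger Y\iota\|\le e$ for all $A\in\D$ and all their block-encodings.
\end{prop}

\begin{proof}
The circuits that work for a given instance form a closed subset of the compact set $\mathcal Y$. So it is enough to treat finitely many instances. By taking their direct sum, it is enough to treat one.

Suppose $f(A)$ is at distance more than $e$ from the compact convex set $\{2\iota^\dagger Y\iota\}$. This set is invariant under multiplication by phases. Hence some linear functional $\varphi$ of norm one satisfies $|\varphi(f(A))|>e+2\max_Y|\varphi(\iota^\dagger Y\iota)|$. By the singular value decomposition, $\varphi(Z)=\sum_{j=1}^ns_j\ip{y_j}{Zx_j}$ with unit vectors $x_j,y_j$ and a probability vector $s$. Replace the instance by the direct sum of $n$ copies of itself, and put $x=\bigoplus_j\sqrt{s_j}x_j$ and $y=\bigoplus_j\sqrt{s_j}y_j$. Then $|\ip{y}{f(A)x}|>e+2\max_Y|\ip{y}{Yx}|$. Together with Lemma \ref{lem:dual}, this contradicts the hypothesis.
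\end{proof}

\subsection{Turning a certificate into a perturbation}

Given a chain, let $\Gamma(\tau)=\Gamma_t$, where $t$ is the number of queries with time at most $\tau$. Since $I\in\W_i$, this function is nonincreasing. For $0\le\tau<1$, the interval $(\tau,\tau+1/T_i]$ contains the time of a query to $U_i$. Therefore
\begin{equation}\label{eq:shift}
W^\dagger\Gamma(\tau+1/T_i)W\preceq\Gamma(\tau)\qquad(W\in\W_i,\ 0\le\tau<1).
\end{equation}

\begin{prop}[An almost commuting matrix]\label{prop:X}
Given a $\mu$-chain for $(x,y)$, there is a matrix $0\preceq X\preceq I$ on $\C^n$ with
\[
\|[X,A_i]\|\le1/T_i,\qquad xx^\dagger\preceq(1+\mu)X,\qquad yy^\dagger\preceq(1+\mu)\,I_\ell\otimes(I-X).
\]
\end{prop}

\begin{proof}
Let $X(\tau)=(I+\Gamma(\tau))^{-1}$, $\bar X=\int_0^1X(\tau)\,d\tau$ and $h=1/T_i$. For $W\in\W_i$, \eqref{eq:shift} gives $WX(\tau)W^\dagger\preceq X(\tau+h)$. Thus
\[
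W\bar XW^\dagger\preceq\int_h^{1+h}X(\tau)\,d\tau\preceq\bar X+hI .
\]
The same holds for $W^\dagger$, so $\|[\bar X,W]\|\le h$. Let $X$ be the restriction of $\bar X$ to $\C^n$. The commutator bound follows from \eqref{eq:avg}.

For $P\succ0$, the Cauchy--Schwarz inequality gives $vv^\dagger\preceq\ip{v}{P^{-1}v}P$. Apply this to $v=x$ and $P=(I+\Gamma_0)^{-1}\preceq\bar X$, and then to $v=y$ and $P=(I+\Gamma_T^{-1})^{-1}\preceq I-\bar X$.
\end{proof}

The next proposition is the main technical step.

\begin{prop}[An almost intertwining matrix]\label{prop:S}
Let $0<r_i\le1$ and $T_i\ge12r_i^{-1}\ln(3/\delta)$. Given a $\mu$-chain for $(x,y)$, there are $k\ge1$ and an injective $S:\C^n\to\C^k\otimes\C^n$ such that
\begin{gather}
\|(SA_i-(I_k\otimes A_i)S)v\|\le r_i\|Sv\|\quad\text{for all $v$ and $i$},\label{eq:S1}\\
\|Sx\|\,\ip{y}{(S^\dagger S)^{-1}y}^{1/2}\le2\mu+\delta.\label{eq:S2}
\end{gather}
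\end{prop}

\begin{proof}
Put $b=\delta/3$, $K=\ln(1/b)>1$ and $h_i=6K/T_i$. Then $h_i\le r_i/2\le1/2$.

\emph{Step 1: regularize the chain.} The map $\Gamma\mapsto\hat\Gamma=(\Gamma+b)(I+b\Gamma)^{-1}$ is operator monotone. It satisfies
\[
b\preceq\hat\Gamma\preceq b^{-1},\qquad\hat\Gamma\preceq\Gamma+b,\qquad\hat\Gamma^{-1}\preceq\Gamma^{-1}+b .
\]
Let $G_0(\tau)=\hat\Gamma((\tau+2K)/(6K))$ for $-2K\le\tau<4K$. Extend it by $b^{-1}I$ to the left and by $bI$ to the right. Define
\[
G(\tau)=\int_0^\infty e^{-u}G_0(\tau-u)\,du .
\]
Then $G$ is nonincreasing and $G\succeq b$. For all real $\tau$, all $u\ge0$ and $W\in\W_i$,
\begin{equation}\label{eq:G}
W^\dagger G(\tau+h_i)W\preceq G(\tau),\qquad G(\tau-u)\preceq e^uG(\tau).
\end{equation}
The first inequality holds for $G_0$ by \eqref{eq:shift} and the choice of extension. The second follows from the definition of $G$. For $0\le\tau\le4K$, the left extension has weight at most $e^{-2K}=b^2$ in $G(\tau)$, and the right extension has weight zero. Hence
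\begin{equation}\label{eq:ends}
G(\tau)\preceq\Gamma_0+2b,\qquad G(\tau)^{-1}\preceq\Gamma_T^{-1}+b\qquad(0\le\tau\le4K).
\end{equation}

\emph{Step 2: define $S$.} Let $s(\tau)=be^\tau$ and $\Omega=\{(\tau,\sigma):0\le\tau\le4K,\ 0<\sigma\le s(\tau)\}$. Define $S:\HH\to L^2(\Omega)\otimes\HH$ by
\[
(Sv)(\tau,\sigma)=X(\tau,\sigma)v,\qquad X(\tau,\sigma)=G(\tau)(G(\tau)+\sigma)^{-1}.
\]
Integrating $X^2$ over $\sigma$ gives
\begin{equation}\label{eq:Xi}
\Xi:=S^\dagger S=\int_0^{4K}s(\tau)X(\tau,s(\tau))\,d\tau=\int_0^{4K}\big(G(\tau)^{-1}+s(\tau)^{-1}\big)^{-1}d\tau .
\end{equation}
The integrand lies between $b/2$ and $G(\tau)$. Also $s(\tau)^{-1}\le b$ for $\tau\ge2K$. With \eqref{eq:ends}, this yields
\[
b\preceq\Xi\preceq4K(\Gamma_0+2b),\qquad\Xi^{-1}\preceq(2K)^{-1}(\Gamma_T^{-1}+2b).
\]
So the left side of \eqref{eq:S2} is at most $\sqrt2(\mu+2b)\le2\mu+\delta$.

\emph{Step 3: bound the commutator.} Fix $W\in\W_i$ and write $h=h_i$. Put
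\[
\Delta(\tau,\sigma)=W^\dagger X(\tau,\sigma)W-X(\tau,\sigma),\qquad N(\tau,\sigma)=X(\tau-h,\sigma)-X(\tau+h,\sigma).
\]
The function $g\mapsto g/(g+\sigma)$ is operator monotone. By \eqref{eq:G} for $W$ and for $W^\dagger$, both terms of $\Delta$ lie between $X(\tau+h,\sigma)$ and $X(\tau-h,\sigma)$. Thus $-N\preceq\Delta\preceq N$, which means $\Delta=N^{1/2}CN^{1/2}$ for a Hermitian contraction $C$. Next, $G(\tau-h)\preceq e^{2h}G(\tau+h)$, and $g/(g+\sigma)$ has derivative at most $1/4$ with respect to $\ln g$. It follows that $\|N\|\le h/2$, and so
\[
\Delta^2\preceq\|N\|N\preceq(h/2)N .
\]
For fixed $\sigma$, the variable $\tau$ runs from $\tau_\sigma=\max\{0,\ln(\sigma/b)\}$ to $4K$. The integral of $N$ over this range telescopes:
\[
\int_{\tau_\sigma}^{4K}N(\tau,\sigma)\,d\tau\preceq\int_{\tau_\sigma-h}^{\tau_\sigma+h}X(\tau,\sigma)\,d\tau\preceq2he^hX(\tau_\sigma,\sigma).
\]
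The last step uses \eqref{eq:G} and the inequality $cg/(cg+\sigma)\le cg/(g+\sigma)$ for $c\ge1$. Now integrate $X(\tau_\sigma,\sigma)$ over $\sigma$. The range $\sigma\le b$ contributes at most $b\preceq\Xi$. In the remaining range, the substitution $\sigma=s(\tau)$ gives exactly \eqref{eq:Xi}. Therefore
\[
\int_\Omega\Delta^2\preceq\frac h2\cdot2he^h\cdot2\,\Xi\preceq4h^2\,\Xi\preceq r_i^2\,\Xi .
\]
Since $XW-WX=W\Delta$, this says that $\|(SW-WS)v\|\le r_i\|Sv\|$.

\emph{Step 4: restrict to $\C^n$.} Every $X(\tau,\sigma)$ commutes with $J$. So $S$ restricts to a map $\C^n\to L^2(\Omega)\otimes\C^n$, and \eqref{eq:S2} is unaffected. Averaging over $W=U_i$ and $W=JU_iJ$ gives \eqref{eq:S1}, by \eqref{eq:avg}. Finally, replace $L^2(\Omega)$ by the finite-dimensional span of the matrix entries of $X(\cdot,\cdot)$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:modulus}
Let $f$ be basis-independent on a class $\D$, with $\|f\|\le1$. For any positive integers $T_1,\ldots,T_m$, there is a circuit of the form \eqref{eq:circuit}, with $T_i$ queries to $U_i$, that is a $\big(2,\,3\omega(1/T_1,\ldots,1/T_m)\big)$-block-encoding of $f(A)$ for every $A\in\D$.
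\end{thm}

\begin{proof}
Write $\omega=\omega(1/T_1,\ldots,1/T_m)$. We verify the hypothesis of Proposition \ref{prop:crit} with $e=3\omega$. It is trivial for $\mu\ge1/2$, so let $\mu<1/2$. Take $X$ from Proposition \ref{prop:X}, and put $X'=X-\frac12I$ and $F=\mathcal U(f(A)/2)$.

For $V=e^{\pm iX'}$, the tuple $VAV^\dagger$ is in $\D$, and $\|VA_iV^\dagger-A_i\|\le\|[X,A_i]\|\le1/T_i$. By basis-independence and Fact \ref{fact:halmos}, $\|[V,F]\|\le0.8\omega$. Hence $\|[\sin X',F]\|\le0.8\omega$. We have $X'=\arcsin(\sin X')$, and the Taylor coefficients of $\arcsin$ are nonnegative. Estimating the series term by term gives
\[
\|[X,F]\|\le0.8\omega\cdot\arcsin'(\sin\tfrac12)=0.8\omega/\cos\tfrac12\le\omega .
\]
Let $u=F(x\oplus0)$ and $w=y\oplus0$. These are unit vectors with $\ip wu=\frac12\ip{y}{f(A)x}$. By Proposition \ref{prop:X},
\[
uu^\dagger+ww^\dagger\preceq(1+\mu)(FXF^\dagger+I-X)\preceq(1+\mu)(1+\omega)I .
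\]
The left side has norm $1+|\ip wu|$. So $|\ip{y}{f(A)x}|\le2\mu+2(1+\mu)\omega\le2\mu+3\omega$.
\end{proof}

\begin{thm}\label{thm:free}
Let $\D$ be a class and $0<r_i\le1$. Let $f$ be free and satisfy $\|f\|\le1$ on the $r$-neighbourhood of $\D$. There is a circuit of the form \eqref{eq:circuit}, with $\lceil12r_i^{-1}\ln(3/\delta)\rceil$ queries to $U_i$, that is a $(2,\delta)$-block-encoding of $f(A)$ for every $A\in\D$.
\end{thm}

\begin{proof}
A free function is basis-independent on $\D$, as one sees by taking the intertwiner to be a unitary or the inclusion of a direct summand. We again use Proposition \ref{prop:crit}. Take $S$ from Proposition \ref{prop:S} and define
\[
Z_i=I_k\otimes A_i+\big(SA_i-(I_k\otimes A_i)S\big)S^+ .
\]
Then $Z_iS=SA_i$, and $\|Z_i-I_k\otimes A_i\|\le r_i$ by \eqref{eq:S1}. Since $I_k\otimes A\in\D$, we have $\|f(Z)\|\le1$. Freeness gives $\|Sf(A)x\|=\|f(Z)Sx\|\le\|Sx\|$. By the Cauchy--Schwarz inequality and \eqref{eq:S2},
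\[
|\ip{y}{f(A)x}|\le\ip{y}{(S^\dagger S)^{-1}y}^{1/2}\,\|Sf(A)x\|\le2\mu+\delta .\qedhere
\]
\end{proof}

\begin{rem}
As an example with an implicitly defined output, take the Karcher mean of matrices $I/\kappa\preceq A_i\preceq I$. This is the unique $X\succ0$ with $\sum_i\log(X^{-1/2}A_iX^{-1/2})=0$. It is homogeneous and monotone in the $A_i$ \cite{LL}. If $\|A_i'-A_i\|\le\eta$, then $A_i'\preceq(1+\kappa\eta)A_i$, and likewise with $A_i,A_i'$ exchanged. So $\omega(\eta,\ldots,\eta)\le\kappa\eta$. By Theorem \ref{thm:modulus}, $\lceil3\kappa/\delta\rceil$ queries to each input block-encode the mean.
\end{rem}

\subsection{Preparing normalized states}

Block-encoding $f(A)$ and then amplifying can be wasteful. For linear systems it costs $\kappa^2$ rather than $\kappa$. We now avoid this loss in general.

A \emph{state class} is a set $\SSS$ of pairs $(A,v)$, with $v\in\C^n$, that is closed under direct sums and under $(A,v)\mapsto(VAV^\dagger,cVv)$ for unitary $V$ and $c\in\C$. Let $f$ be basis-independent on the tuples that occur in $\SSS$. We assume $c_0\|v\|\le\|f(A)v\|\le c_1\|v\|$ on $\SSS$ for some $0<c_0\le c_1<\infty$. These two constants do not enter the query counts.

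We are given a unitary $U_0$ that prepares a unit vector $\phi$ with $(A,\phi)\in\SSS$. An algorithm \emph{prepares $f(A)\phi$ to error $\delta$} if it signals success with probability at least $1/2$, and its output is then within trace distance $\delta$ of $f(A)\phi/\|f(A)\phi\|$. Define
\[
\omega_{\rm rel}(\eta_0,\ldots,\eta_m)=\sup\frac{\|f(A')v'-f(A)v\|}{\|f(A)v\|},
\]
where $(A,v),(A',v')\in\SSS$ have unit vectors with $\|v-v'\|\le\eta_0$, and $\|A_i-A_i'\|\le\eta_i$.

For a matrix $M$, let $\Phi(M)$ be the column of blocks $\Phi_k(M)=2^kM(M^\dagger M+4^k)^{-1}$, where $k$ runs over the integers from $\lfloor\log_2c_0\rfloor$ to $\lceil\log_2c_1\rceil$.

\begin{lem}\label{lem:Phi}
We have $\|\Phi(M)\|\le1$. If $M$ is a vector with $c_0\le\|M\|\le c_1$, then $\Phi(M)=g\otimes M/\|M\|$ with $\|g\|^2\ge2/9$. If $\|(M_\pm-M)c\|\le\theta\|Mc\|$ for all $c$, where $\theta\le1/4$, then the column of blocks $2^kM_+(M_-^\dagger M_++4^k)^{-1}$ exists and is within $8\theta$ of $\Phi(M)$.
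\end{lem}

\begin{proof}
The block $\Phi_k$ maps a singular value $\sigma>0$ to $g_k=1/(2\cosh(\ln\sigma-k\ln2))$. Comparing the sum with an integral gives $\sum_kg_k^2\le\frac14+\frac1{2\ln2}<1$. For $\sigma\in[c_0,c_1]$, some $k$ has $|\ln\sigma-k\ln2|\le\frac12\ln2$, and then $g_k^2\ge2/9$.

For the last claim, write $M_\pm=(I+D_\pm)M$ with $D_\pm=(M_\pm-M)M^+$, so that $\|D_\pm\|\le\theta$. Put $I+D=(I+D_-)^\dagger(I+D_+)$. Then $\|D\|\le9\theta/4\le9/16$. Let $N=M^\dagger M+4^k$ and $Q=MN^{-1}M^\dagger$, so $\|Q\|\le1$. The matrix $M_-^\dagger M_++4^k=N+M^\dagger DM$ has determinant $\det N\det(I+QD)\ne0$. From $(I+QD)M=MN^{-1}(N+M^\dagger DM)$ we obtain
\[
2^kM_+(M_-^\dagger M_++4^k)^{-1}=(I+D_+)(I+QD)^{-1}\,\Phi_k(M).
\]
For every $k$, the prefactor is within $\frac{13}4\theta\cdot\frac{16}7\le8\theta$ of $I$. The claim follows since $\|\Phi(M)\|\le1$.
\end{proof}

\begin{thm}\label{thm:state}
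Let $\SSS$ and $f$ be as above. All constants below are absolute.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, if $\omega_{\rm rel}(1/T_0,\ldots,1/T_m)\le c\delta$ for positive integers $T_i$, then $f(A)\phi$ can be prepared to error $\delta$ with $O(T_i)$ queries to $U_i$, for $i=0,\ldots,m$.
\item[(b)] Let $0<r_i\le1$ for $i=0,\ldots,m$. Suppose that $f$ is free on the $(r_1,\ldots,r_m)$-neighbourhood of the tuples in $\SSS$, and that
\[
\|f(Z)w-f(A)v\|\le\tfrac14\|f(A)v\|
\]
whenever $(A,v)\in\SSS$, $\|Z_i-A_i\|\le r_i$ and $\|w-v\|\le r_0\|v\|$. Then $O(r_i^{-1}\log(1/\delta))$ queries to $U_i$ suffice.
\end{enumerate}
\end{thm}

\begin{proof}
Add an input $A_0=2P-I$, where $P$ is an orthogonal projector such that $(A,v)\in\SSS$ for all $v$ in its range. The tuples $(A_0,A)$ form a class. Write $P=VV^\dagger$ with $V$ an isometry, and put $M=f(A)V$. The column $F=\Phi(M)V^\dagger$ has blocks
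\begin{equation}\label{eq:F}
F_k=2^k\big(f(A)Pf(A)^\dagger+4^k\big)^{-1}f(A)P ,
\end{equation}
so it is basis-independent, and $\|F\|\le1$. For $P=\phi\phi^\dagger$, a query to $A_0$ costs two queries to $U_0$. In this case $F\phi=g\otimes f(A)\phi/\|f(A)\phi\|$ with $\|g\|^2\ge2/9$. It therefore suffices to block-encode $F$ with constant normalization and with error a small multiple of $\delta$. We then apply it to $\phi$, repeat $O(1)$ times until success, and discard $g$.

(a) Let $\theta=\omega_{\rm rel}(1/T_0,\ldots,1/T_m)\le1/4$. Changing only the phase of $v$ shows that $\theta\ge1/T_0$. Consider two tuples with $\|A_i-A_i'\|\le1/T_i$ for $i=0,\ldots,m$. Then $\|P-P'\|\le1/(2T_0)$. Choosing principal vectors as bases gives isometries with $\|V-V'\|\le\sqrt2\|P-P'\|\le1/T_0$. Hence $\|(M'-M)c\|\le\theta\|Mc\|$ for all vectors $c$. Lemma \ref{lem:Phi} gives $\|F-F'\|\le8\theta+1/T_0\le9\theta$. Now apply Theorem \ref{thm:modulus}.

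(b) The hypothesis forces $r_0\le1/4$. Regard $F$ as a function of $(A_0,A,A^\dagger)$, and perturb these inputs to $(Z_0,Z_+,Z_-^\dagger)$. We allow radius $r_0/2$ for $A_0$, and radius $r_i$ for $A_i$ and $A_i^\dagger$. Let $P'$ be the Riesz projector of $Z_0$ for the circle $|z-1|=1$. Extend $F$ by replacing $P$, $f(A)$, $f(A)^\dagger$ in \eqref{eq:F} with $P'$, $f(Z_+)$, $f(Z_-)^\dagger$. Each of these three is a free expression in $(Z_0,Z_+,Z_-^\dagger)$. For the last one, apply the freeness of $f$ to the adjoint of the intertwiner. So the extension is free, provided that the inverses exist.

The resolvent identity gives $e:=\|P'-P\|\le r_0/(2-r_0)<1$. Thus $P'$ has the same rank as $P$, and
\[
P'=V_+V_-^\dagger,\qquad V_+=P'V,\qquad V_-^\dagger=(V^\dagger P'V)^{-1}V^\dagger P' .
\]
Here $\|V_\pm-V\|\le e/(1-e)\le r_0$. Hence $M_\pm=f(Z_\pm)V_\pm$ satisfy the hypothesis of Lemma \ref{lem:Phi} with $\theta=1/4$. The extended blocks therefore exist and equal $2^kM_+(M_-^\dagger M_++4^k)^{-1}V_-^\dagger$. Their column has norm at most $3\cdot\frac54<4$. Apply Theorem \ref{thm:free} to $F/4$.
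\end{proof}

For $f(A)=A^{-1}$, the hypothesis of (b) is the textbook perturbation bound for linear systems. The conclusion is the $O(\kappa\log(1/\delta))$ query bound of \cite{Costa}.

\section{Some corollaries for generalized eigenvalue problems}\label{sec:gep}

\subsection{Phase estimation in the Schur basis}

Let $\mathcal P(\kappa,\chi,\rho)$ be the set of pencils with $AE=BE\Lambda$ for some real diagonal $\Lambda$ and some $E$ such that
\[
\|\Lambda\|\le\rho,\qquad\|E\|\le1,\qquad\|E^{-1}\|\le\kappa,\qquad\|(BE)^{-1}\|\le\chi .
\]
This set is closed under direct sums and unitary conjugation. Every pencil treated in \cite{SL} belongs to it with $\kappa=\kappa_E$ and $\chi=\kappa_E\|B^{-1}\|$. For a symmetric pencil, rescaling a matrix $E$ with $E^\dagger BE=I$ gives $\kappa=\sqrt{\kappa_B}$ and $\chi=\|B^{-1}\|$.

Let $H=H(A,B)=\sum_j\lambda_jq_jq_j^\dagger$. Its spectral subspace for $(-\infty,s]$ is the span of the $E_j$ with $\lambda_j\le s$. So $H$ is basis-independent. Problem \ref{prob:2} is ordinary QPE for $H$, and all that we need is a perturbation bound.

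\begin{prop}\label{prop:schur}
Let $(A,B),(A',B')\in\mathcal P(\kappa,\chi,\rho)$, and let $0<a\le\rho$ satisfy $\kappa\chi(\|A-A'\|+\rho\|B-B'\|)\le a$. Then
\[
\|H-H'\|\le a\big(2+5\lceil\log_2(2\rho/a)\rceil\big).
\]
\end{prop}

\begin{proof}
Let $P(\cdot),P'(\cdot)$ be the spectral projectors of $H,H'$. We first prove a $\sin\theta$ bound of the usual kind:
\begin{equation}\label{eq:sin}
\|P([t,\infty))\,P'((-\infty,s])\|\le a/(t-s)\qquad(s<t).
\end{equation}
Let $E_1'$ and $\Lambda_1'$ be the parts of $E'$ and $\Lambda'$ with eigenvalues at most $s$. Let $E_2$, $\Lambda_2$ and $Y_2$ be the columns of $E$, the block of $\Lambda$ and the rows of $(BE)^{-1}$ with eigenvalues at least $t$. Since $Y_2A=\Lambda_2Y_2B$, the matrix $Z=Y_2BE_1'$ satisfies
\[
\Lambda_2Z-Z\Lambda_1'=C:=Y_2\big((A-A')E_1'-(B-B')E_1'\Lambda_1'\big),\qquad\|C\|\le a/\kappa .
\]
Thus $Z=\int_0^\infty e^{-u\Lambda_2}Ce^{u\Lambda_1'}du$ has norm at most $a/(\kappa(t-s))$. If $v=E_1'c$, then $\|c\|\le\kappa\|v\|$, and $v-E_2Zc$ lies in the span of the $E_j$ with $\lambda_j<t$. This proves \eqref{eq:sin}.

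Next we use a dyadic decomposition. For a function $\psi$, put $\mathcal T(\psi)=\sum_{\lambda,\lambda'}\psi(\lambda-\lambda')P(\{\lambda\})P'(\{\lambda'\})$. For $c\ge g>0$, let $\psi_{c,g}(u)=(g-|u-c|)_+$. With $I_s=[s,s+g)$,
\[
\mathcal T(\psi_{c,g})=\int_0^g\sum_{k\in\mathbb Z}P(I_{s+kg+c})\,P'(I_{s+kg})\,ds .
\]
For fixed $s$, the summands have orthogonal ranges, and so do their adjoints. By \eqref{eq:sin}, $\|\mathcal T(\psi_{c,g})\|\le g\min\{1,a/(c-g)\}$. Let $g_k=2^ka$ and $L=\lceil\log_2(2\rho/a)\rceil$. For $|u|\le2\rho$ we have
\[
u_+=\psi_{a,a}(u)+\sum_{k=0}^{L-1}\big(2\psi_{2g_k,g_k}(u)+\psi_{3g_k,g_k}(u)\big),
\]
as one checks at the breakpoints. So $\|\mathcal T(u_+)\|\le a+\frac52aL$. Exchanging the two pencils gives the same bound for $\mathcal T((-u)_+)$. The difference of these two operators is $H-H'$.
\end{proof}

\begin{cor}\label{cor:schur}
For pencils in $\mathcal P(\kappa,\chi,\rho)$ and $0<\epsilon\le\rho$, an isometry as in Problem \ref{prob:2} can be implemented to error $\delta$, without post-selection, using
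\[
O\Big(\frac{(\alpha_A+\rho\alpha_B)\,\kappa\chi}{\epsilon\delta}\log\frac{2\rho}{\epsilon\delta}\Big)
\]
queries. For symmetric pencils with $\|B\|=1$, one can take $\kappa\chi=\kappa_B^{3/2}$.
\end{cor}

\begin{proof}
Let $f=p^{-1/2}\sum_{t=0}^{p-1}\ket t\otimes e^{itH/\rho}$ with $p=\Theta(\rho/\epsilon)$. Followed by an inverse Fourier transform, this is the required isometry. We have $\|f-f'\|\le p\|H-H'\|/\rho$. Take $a=c\epsilon\delta/\log(2\rho/(\epsilon\delta))$ with a small constant $c$. By Proposition \ref{prop:schur} and Theorem \ref{thm:modulus}, $\lceil2\alpha_A\kappa\chi/a\rceil$ queries to $A$ and $\lceil2\rho\alpha_B\kappa\chi/a\rceil$ queries to $B$ block-encode $f$ with normalization $2$ and error a small multiple of $\delta$.

One round of oblivious amplitude amplification \cite{GSLW} triples the number of queries and replaces the block $Y$ by $3Y-4YY^\dagger Y$. Since $f$ is an isometry, the new block is within $O(\|f-2Y\|)$ of $f$, and its singular values are $1-O(\|f-2Y\|^2)$. So the amplitude outside the block is also $O(\|f-2Y\|)$.
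\end{proof}

\subsection{Phase estimation in the eigenbasis}

\begin{cor}\label{cor:definite}
Let $\alpha_A=\alpha_B=1$ and $0<\epsilon\le1$. For definite pairs with $\gamma(A,B)\ge\gamma$, Problem \ref{prob:1} can be solved to error $\delta$, with chordal accuracy $\epsilon$, using $O(\gamma^{-1}\epsilon^{-1}\log(1/\delta))$ queries to $A$, $B$ and the preparation of $\phi$. If instead $B$ is invertible and $B^{-1}A$ is diagonalizable with real spectrum, the same holds with $\kappa_E\|B^{-1}\|$ in place of $\gamma^{-1}$.
\end{cor}

\begin{proof}
Following \cite{SL}, we prepare the history of the equation $Bx'=iAx$, but we discretize it by the Crank--Nicolson rule. Put $C_\pm=B\pm iA$, so that $C_-^{-1}C_+E_j=e^{2i\theta_j}E_j$. With $p=\Theta(1/\epsilon)$, let
\[
L=\ket0\bra0\otimes I+\sum_{t=1}^{p-1}\big(\ket t\bra t\otimes C_--\ket t\bra{t-1}\otimes C_+\big),\qquad f=p^{-1/2}L^{-1}(\ket0\otimes I).
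\]
Then $fE_j=p^{-1/2}\sum_te^{2it\theta_j}\ket tE_j$. So it suffices to prepare $f\phi$ and apply an inverse Fourier transform.

Let $|z|\le e^{-1/p}$. For a definite pair and a unit vector $v$, we have $|\ip{v}{(C_--zC_+)v}|\ge\gamma(1-|z|)$. Hence $\|(C_--zC_+)^{-1}\|\le R:=2p/\gamma$. In the second case, diagonalization gives this bound with $R=2p\kappa_E\|B^{-1}\|$.

Consider the state class of all pairs of contractions that satisfy this resolvent bound, with arbitrary vectors. Replace the first block $I$ of $L$ by $C_-$, and conjugate by $\mathrm{diag}(e^{-t/p})$, which has condition number less than $e$. The inverse of the resulting matrix is a section of the Toeplitz operator with symbol $(C_--e^{-1/p}zC_+)^{-1}$. So $\|L^{-1}\|\le2eR<6R$. Also $\|L\|\le4$.

Set all radii to $r=1/(240R)$. A perturbation of $A,B$ changes $L$ by at most $4r$, so $\|L'^{-1}L-I\|\le1/9$. If $\|w-v\|\le r\|v\|$, then $\|f(w-v)\|\le24Rr\|fv\|=\|fv\|/10$. Since $f'=L'^{-1}Lf$, we get $\|f'w-fv\|\le\frac29\|fv\|$. Apply Theorem \ref{thm:state}(b).
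\end{proof}

In this corollary $L$ is explicit, so the solver of \cite{Costa} gives a gate-efficient algorithm with the same query bound. To compare with \cite{SL}, let $\|B\|=1$ and $\alpha=\alpha_A+\rho\alpha_B$. Apply the corollary to $(A/\alpha,\rho B/\alpha)$ with chordal accuracy $\Theta(\epsilon/\rho)$. For symmetric pencils, the cost is $O(\alpha\kappa_B\epsilon^{-1}\log(1/\delta))$, whereas the bound of \cite{SL} is $\widetilde O(\alpha\kappa_B^{3/2}/\epsilon)$. The second case recovers their general bound.\footnote{We do not rely on the proof in \cite{SL}, whose condition number estimate fails for some inputs. For $n=1$, $B=1$ and $A=\lambda$, its coefficient matrix is singular when $\sum_k(\lambda-\nu_k)^{-1}=0$, where the $\nu_k$ are the Fourier frequencies. This happens once between any two consecutive frequencies.}

\subsection{Spectral projectors}

\begin{cor}\label{cor:proj}
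Let $\|B\|\le1$ and $\alpha=\max\{1,\alpha_A,\alpha_B\}$. Suppose that, on the unit circle,
\[
R(z):=(zB-A)^{-1}=\sum_{j\in\mathbb Z}R_jz^j,\qquad\|R_j\|\le M(1-g)^{|j|},
\]
where $M\ge1$ and $0<g\le1/2$. Then the spectral projector $\Pi=R_{-1}B$ for the unit disc can be block-encoded with normalization $6M$ and error $\delta$, using $O(\alpha Mg^{-1}\log(M/\delta))$ queries.
\end{cor}

\begin{proof}
We have $\|R(z)\|\le2M/g$. By Parseval's identity, the averages of $\|R(z)v\|^2$ and $\|R(z)^\dagger v\|^2$ over the circle are at most $2M^2\|v\|^2/g$. Perturb $A$ and $B$ by at most $g/(8M)$ each. Then $zB-A$ changes by some $\Delta(z)$ of norm at most $g/(4M)$, and
\[
R'-R=-R\,\big[\Delta(I+R\Delta)^{-1}\big]\,R .
\]
The bracket has norm at most $g/(2M)$. By the Cauchy--Schwarz inequality, $\|R_{-1}'-R_{-1}\|\le M$. So $\|\Pi'\|\le2M\cdot\frac98\le3M$. Apply Theorem \ref{thm:free} to the free function $\Pi/(3M)$.
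\end{proof}

Neither diagonalizability nor invertibility of $B$ is needed. For $B=I$ and $\Pi\ne0$, the spectral-set assumption of \cite[Section 3]{DS}, with a bounded spectral-set constant, gives the hypothesis with $M=O(\|\Pi\|)$.

\section{Lower bounds}\label{sec:lower}

In this section, algorithms are arbitrary and may depend on $n$. We use the hybrid argument \cite{BBBV}: if each oracle $U_i$ changes by at most $\eta_i$ in norm, then a circuit with $T_i$ queries to $U_i$ changes by at most $\sum_iT_i\eta_i$.

\begin{thm}\label{thm:lower}
Suppose that all input matrices have norm at most $1/2$.
\begin{enumerate}
\item[(a)] If $T_i$ queries to $U_i$ give a $(2,\delta)$-block-encoding of $f$ on $\D$, then $\omega(\eta)\le2\delta+4\sum_iT_i\eta_i$.
\item[(b)] If $T_i$ queries to $U_i$ prepare $f(A)\phi$ to error $\delta$ on $\SSS$, then $\omega_{\rm rel}(\eta)=O(\delta+\sum_{i=0}^mT_i\eta_i)$, provided that $\delta+\sum_iT_i\eta_i$ is below an absolute constant.
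\end{enumerate}
\end{thm}

\begin{proof}
Use the oracles $\mathcal U(A_i)$. Then (a) follows from Fact \ref{fact:halmos} and the hybrid argument.

For (b), take $(A,v),(A',v')$ as in the definition of $\omega_{\rm rel}$, and put $u=f(A)v$ and $u'=f(A')v'$. Run the algorithm on
\[
\big(A\oplus A,\ (v\oplus v)/\sqrt2\big)\qquad\text{and}\qquad\big(A\oplus A',\ (v\oplus v')/\sqrt2\big).
\]
The two preparation unitaries can be chosen within $\eta_0$ of each other. So the sine $s$ of the angle between $u\oplus u$ and $u\oplus u'$ is $O(\delta+\sum_iT_i\eta_i)$. The subspace $\{w\oplus(-w)\}$ is orthogonal to $u\oplus u$. Projecting $u\oplus u'$ onto it gives
\[
\|u-u'\|/\sqrt2\le s\|u\oplus u'\|\le s\big(\sqrt2\|u\|+\|u-u'\|\big).
\]
For $s\le1/2$, this implies $\|u-u'\|\le7s\|u\|$.
\end{proof}

\begin{thm}\label{thm:geplower}
Let $\epsilon\le1/8$ and $\delta\le1/10$.
\begin{enumerate}
\item[(a)] For definite pairs with $\alpha_A=\alpha_B=1$ and Crawford number $\gamma\le1/2$, Problem \ref{prob:1} with chordal accuracy $\epsilon$ needs $\Omega(1/(\gamma\epsilon))$ queries.
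\item[(b)] For symmetric pencils with $\|B\|=\rho=1$, $\alpha_A=\alpha_B=2$ and $\kappa_B\ge225$, Problem \ref{prob:2} needs $\Omega(\kappa_B^{3/2}/\epsilon)$ queries.
\end{enumerate}
\end{thm}

\begin{proof}
In each case we give two nearby inputs that a solution distinguishes with constant advantage. The bounds then follow from Fact \ref{fact:halmos} and the hybrid argument.

(a) Take the $1\times1$ pencils $\gamma(\sin\theta,\cos\theta)$ with $\theta=0$ and $\theta=4\epsilon$. They are within $4\gamma\epsilon$ of each other. Their eigenvalues have chordal distance $\sin4\epsilon>2\epsilon$.

(b) For $s\in\{0,15\kappa_B^{-1/2}\}$, let
\[
B=\mathrm{diag}(1,\kappa_B^{-1},\kappa_B^{-1}),\qquad A_s=2\epsilon\,B^{1/2}N_sB^{1/2},\qquad N_s=\begin{pmatrix}-2&1&0\\1&-2&s\\0&s&1\end{pmatrix}.
\]
Since $s\le1$, we have $\|2\epsilon N_s\|\le1$. By interlacing, $N_s$ has two eigenvalues at most $-1$. Its top eigenvalue $\nu$ lies in $[1,2]$, and has an eigenvector $w=(w_1,w_2,1)$ with
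\[
w_1=\frac{s}{(\nu+2)^2-1}\ge\frac s{15}.
\]
The first two eigenvectors of the pencil span $B^{-1/2}w^\perp$. So $q_3$ is proportional to $B^{1/2}w$, that is, to $(\sqrt{\kappa_B}\,w_1,w_2,1)$.

For $s=0$, $q_3$ is the coordinate vector $e_3$. For the other value of $s$, we have $|\ip{e_3}{q_3}|^2\le1/2$. On input $e_3$, the ideal label is therefore positive with probability at least $0.99$ in the first case and at most $0.51$ in the second. The two matrices $A_s$ differ by $30\epsilon\kappa_B^{-3/2}$ in norm.
\end{proof}

\begin{rem}[Sharpness of Theorem \ref{thm:free}]\label{rem:inverse}
Let $r\le1/4$. The function $f(A)=rA^{-1}$ satisfies the hypothesis on the class of contractions with $\|A^{-1}\|\le1/(2r)$. Run a $T$-query algorithm on the scalar $x=\cos\theta$, encoded by a rotation through $\theta$, and average over $\pm\theta$. This gives a polynomial $P$ of degree at most $T$ with $|P(x)-r/x|\le\delta$ for $2r\le|x|\le1$. The even part of $1-xP(x)/r$ is a polynomial in $x^2$. It equals $1$ at $0$, and has modulus at most $\delta/r$ for $x^2\in[4r^2,1]$. The extremal property of Chebyshev polynomials then gives $T=\Omega(r^{-1}\log(1/\delta))$ for $\delta\le r^2$.
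\end{rem}

\begin{rem}[Singular pencils]
The $\Omega(\sqrt n)$ bound of \cite{SL} is proved by a reduction from search, but $\sqrt n$ also appears there as a condition number. The hard instances are $(A,B,\psi)=(P,P,\psi)$ and $(0,P,\psi)$, where $P$ projects onto a coordinate and $\psi$ is uniform. Pad both to the pencil $(P\oplus0,P\oplus P)$, with eigenvectors $\psi\oplus0$ and $0\oplus\psi$. A unitary on the common kernel fixes the pencil and brings these two vectors within $\sqrt{2/n}$ of each other. Their eigenvalues remain $1$ and $0$.
\end{rem}

\begin{rem}[Limits of the general theorems]\label{rem:limits}
Compatibility with direct sums cannot be dropped. The function $f(A)=\|A\|I$ respects unitary conjugation and has $\omega(\eta)\le\eta$. But it decides whether a diagonal $0/1$ matrix is zero, which takes $\Omega(\sqrt n)$ queries \cite{BBBV}.

Exponentially many gates can also be necessary. For $h:\{0,1\}^N\to\{0,1\}$, consider $f(A)=\sum_wh(w)A_w^\dagger A_w$ on the class $A_0^\dagger A_0+A_1^\dagger A_1\preceq I$, where $A_w=A_{w_N}\cdots A_{w_1}$. The column $(A_w)_w$ is a product of $N$ contractions. So $\|f\|\le1$ and $\omega(\eta,\eta)\le2\sqrt2N\eta$, and $O(N)$ queries give constant error. For a string $x$ and $A_b=\sum_{t:x_t=b}\ket t\bra{t-1}$ on $\C^{N+1}$, we have $f(A)=h(x)\ket0\bra0$. A circuit for $f$ therefore yields one for $h$ with polynomial overhead. By counting, most $h$ need $2^{\Omega(N)}$ gates. Whether Corollaries \ref{cor:schur} and \ref{cor:proj} can be made gate-efficient with the same query counts is left open.
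\end{rem}

\begin{thebibliography}{99}\small
\bibitem{AM} J. Agler and J. E. McCarthy. Global holomorphic functions in several noncommuting variables. \emph{Canad. J. Math.} 67, 2015.
\bibitem{AP} A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. \emph{Russian Math. Surveys} 71, 2016.
\bibitem{Bar} H. Barnum. Semidefinite programming characterization and spectral adversary method for quantum complexity with noncommuting unitary queries. arXiv:quant-ph/0703141.
\bibitem{BSS} H. Barnum, M. Saks and M. Szegedy. Quantum query complexity and semi-definite programming. \emph{CCC}, 2003.
\bibitem{Bel} A. Belovs. Variations on quantum adversary. arXiv:1504.06943.
\bibitem{BJY} A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. arXiv:2311.15873.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
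\bibitem{Costa} P. C. S. Costa, D. An, Y. R. Sanders, Y. Su, R. Babbush and D. W. Berry. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. \emph{PRX Quantum} 3, 040303, 2022.
\bibitem{DS} A. M. Dalzell and Y. Su. Quantum oblique eigenprojection. arXiv:2609.40254.
\bibitem{Dem} J. W. Demmel. On condition numbers and the distance to the nearest ill-posed problem. \emph{Numer. Math.} 51, 1987.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem{KVV} D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov. \emph{Foundations of Free Noncommutative Function Theory}. AMS, 2014.
\bibitem{Kit} A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\bibitem{Lan} L. Laneve. An adversary bound for quantum signal processing. arXiv:2506.20484.
\bibitem{LL} J. Lawson and Y. Lim. Monotonic properties of the least squares mean. \emph{Math. Ann.} 351, 2011.
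\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek and M. Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 2011.
\bibitem{Low} G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.
\bibitem{LS} G. H. Low and Y. Su. Quantum eigenvalue processing. arXiv:2401.06240.
\bibitem{MS} A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. \emph{STOC}, 2024.
\bibitem{SL} C. Shao and J.-P. Liu. Solving generalized eigenvalue problems by ordinary differential equations on a quantum computer. arXiv:2010.15027.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{SS} G. W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{Wat} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\end{thebibliography}

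\end{document}
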